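# Analogical Regression without Regular Samples: Distribution-Free and Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogical inference predicts the label of an item from three examples that form an analogical proportion with it. It is exact on analogy-preserving functions, and a central question is whether it stays accurate when the labels are only close to such a function on average. The available bound for regression assumes a regular sample whose analogies do not favor badly fitted examples. In this paper, we remove both assumptions. We first show that averaging cannot do so: for infinitely many sample sizes $m$, there is a distribution on which every rule that is linear in the labels loses a factor $2^{\Omega(\sqrt{\log m})}$. We then give a rule that repairs the labels by a randomly tilted linear program. For i.i.d. examples from any distribution, in any dimension and for any sample size, its expected absolute error, counted on the queries that have an analogy in the sample, is at most 64 times the $L^1$ distance to the analogy-preserving functions. On queries with $k$ disjoint analogies, a second choice of tilts gives the factor $1+O(k^{-1/2})$, an order that is optimal when labels may be noisy. Both bounds follow from a leave-one-out inequality for the absolute loss that holds in every linear model. For Boolean labels, an exponential-time rule achieves the factor 40, and any polynomial-time rule with a constant factor would learn noisy 3-XOR from a nearly linear number of equations.

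## 1 Introduction

An analogical proportion $a:b::c:d$ states that $a$ differs from $b$ as $c$ differs from $d$. Analogical inference transfers this relation from items to labels, so that three known labels determine a fourth. The principle has been used to build classifiers (Miclet, Bayoudh, and Delhay 2008; Bounhas, Prade, and Richard 2017). Proportions are now available for positive reals (Lepage and Couceiro 2024), probabilities (Prade and Richard 2026) and Riemannian manifolds (Murena and Hartmann 2026). Part of the appeal is that three examples can suffice for a prediction, however many attributes there are.

The theory starts from the *analogy-preserving* (AP) functions, on which the inference never errs. In the Boolean case these are the affine functions (Couceiro et al. 2017). Real labels are rarely of this form, so one wants a small distance to AP to imply a small error. Couceiro et al. (2018) stated such a bound for random Boolean samples. Cunha et al. (2026) refuted it, extended the framework to regression, and proved that the average error is at most four times the average distance to an AP function.

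Their bound has two hypotheses. Every item must have the same number of analogies in the sample, and the examples in these analogies must be fitted, on average, as well as a random item. The first is rarely met by random samples. The second concerns the unknown misfit, which is the quantity that the guarantee is meant to protect against. The original question therefore remains: *is closeness to AP enough, by itself, to make analogical inference reliable?*

We show that it is, provided that the inference rule is changed. Throughout, the examples are i.i.d., and the error is the expected absolute error counted on the queries that have an analogy in the sample.

Firstly, we prove that a change is necessary. The usual rule can be wrong on almost every query while the distance to AP is arbitrarily small (Proposition 3). No rule that is linear in the labels achieves a constant factor (Theorem 4).

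Secondly, we prove a leave-one-out inequality for the absolute loss in an arbitrary linear model (Theorem 6). It has no additive term and no dependence on the dimension or the range of the labels.

Thirdly, we deduce an analogical regression rule with factor 64 for every distribution, every sample size and every analogy relation on the items, decomposable or not. On queries with $k>64$ disjoint analogies, a variant has factor $(1-8/\sqrt k)^{-1}$ (Theorem 10). The order $k^{-1/2}$ cannot be improved when labels may be noisy (Proposition 11).

Finally, we obtain the factor 40 for Boolean labels, in exponential time. A reduction from noisy 3-XOR suggests that no efficient rule with a constant factor exists in this case.

Section 2 fixes the setting and reviews earlier work. Section 3 gives the negative results. Section 4 presents the leave-one-out inequality, Section 5 applies it to regression, and Section 6 treats Boolean labels. The longer proofs are in the Appendix.

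## 2 Background and Related Work

### 2.1 Analogical Inference from Random Samples

Let $X$ be a set of items with a quaternary relation $a:b::c:d$. We assume that all relations and functions are measurable, and impose no postulate on the relation. The main example is the analogy in positive powers $\mathbf p$ on $\mathbb R_+^n$, defined by
$$a_j^{p_j}+d_j^{p_j}=b_j^{p_j}+c_j^{p_j}\qquad(1\le j\le n).$$
On $\{0,1\}^n$ it reduces, for every $\mathbf p$, to the *minimal model* $a+d=b+c$.

Let $(x_0,y_0),\dots,(x_m,y_m)$ be independent with common law $\mu$ on $X\times\mathbb R$. Index $0$ is the *query*. A *rule* sees everything except $y_0$ and returns a prediction $\hat y_0$, possibly at random. The labels may be noisy, or they may be of the form $y=f(x)$.

**Definition 1.** A *root* of an index $i$ is a triple $(a,b,c)$ of indices other than $i$, with repetitions allowed, such that $x_a:x_b::x_c:x_i$. Let $E_k$ be the event that the query has $k$ roots with pairwise disjoint sets of indices, and put
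$$\mathrm{err}_k=\mathbb E\big[\mathbf 1_{E_k}\,|\hat y_0-y_0|\big].$$
Let $AP$ be the set of $g:X\to\mathbb R$ such that $g(a)+g(d)=g(b)+g(c)$ whenever $a:b::c:d$, and put
$$\delta=\inf_{g\in AP}\mathbb E|y_0-g(x_0)|.$$

The event $E_1$ holds whenever the query lies in the analogical extension of the sample. The error is counted on $E_k$ and is not conditioned on it.

Cunha et al. (2026) use nonnegative labels in analogy of power $q>0$. This reduces to Definition 1 on replacing each label by its $q$-th power. Their continuous AP functions become $\sum_j a_jx_j^{p_j}+b$, which belong to $AP$, and the $q$-th power of their distance $dist_q$ becomes the $L^1$ distance. A prediction $\hat y_0$ is converted back to $\max(\hat y_0,0)^{1/q}$, and the truncation cannot increase the error. A factor $C$ below is thus a factor $\sqrt[q]{C}$ in their notation.

### 2.2 Known Guarantees and Their Limitations

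The *analogical value* of Cunha et al. is the average of $y_b+y_c-y_a$ over the roots of the query for which this number is nonnegative. Their Proposition 16 and Corollary 17 bound its error by four times the *uniform* distance to AP, which a single outlier can make large. Their Proposition 20 gives the factor four for the average distance, under the two hypotheses recalled above.

The obstacle to removing these hypotheses is that a few examples may occur in most roots. Such *hubs* are familiar from nearest-neighbor methods. There, the lemma of Stone (1977) limits their influence, at a cost exponential in the dimension.

One could instead fit an AP function directly. Distribution-free results for linear regression include those of Forster and Warmuth (2002) and Mourtada, Vaškevičius, and Zhivotovskiy (2021) for the squared loss. For the absolute loss, Chen and Dereziński (2021) obtain a factor $1+\varepsilon$ from $O(n\log n/\varepsilon^2)$ actively chosen labels. Sakaue and Yoshida (2026) obtain regret $\tilde O(n+n^{1/4}\mathrm{OPT}^{3/4})$ for examples in random order. These guarantees depend on the dimension $n$, whereas an analogy can be available with three examples.

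For the squared loss, the classical leave-one-out formula for least squares (Allen 1974) does give a dimension-free bound. Theorem 4 shows that this approach does not extend to the absolute loss.

### 2.3 Related Techniques

We pass from leave-one-out error to expected error by symmetry, as in Haussler, Littlestone, and Warmuth (1994). Our fits use the quantile loss of Koenker and Bassett (1978), with an independent random level for each example.

Random linear perturbations of an objective are used by Kalai and Vempala (2005). Absorbing the effect of one example into a shift of the perturbation is the idea of objective perturbation in differential privacy (Chaudhuri, Monteleoni, and Sarwate 2011). Averaging a perturbed minimum over a dual unit ball underlies the functional Steiner point (Sellke 2020). Our Boolean proof adapts the argument of Ta-Shma (2015) for the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987). To our knowledge, the inequality of Theorem 6 is new.

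## 3 Two Counter-examples

Both negative results use the same distribution. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector.

**Definition 2.** For $i,j,l\in\{1,\dots,r\}$, define the following points of $\{0,1\}^{3r}$:
$$\alpha_i=(e_i,0,0),\qquad \beta_j=(\mathbf 1,e_j,0),\qquad \gamma_l=(0,0,e_l).$$
We call them *hubs*, and we call the points $\beta_j+\gamma_l-\alpha_i=(\mathbf 1-e_i,e_j,e_l)$ *leaves*. The distribution $\nu_{r,\varepsilon}$ gives a uniform hub with probability $\varepsilon$ and a uniform leaf otherwise.

The hubs form a basis, both over $\mathbb R$ and modulo 2. Each leaf is in analogy with its three hubs in the minimal model, and hence in all positive powers.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$. Draw the items from $\nu_{r,\varepsilon}$, label the hubs $\beta_j$ by $1$ and all other items by $0$, and take $m=\lceil r^{3/2}\rceil$. Then $\delta\le\varepsilon/3$. Yet, with probability at least $1-\varepsilon-o(1)$ as $r\to\infty$, the query has label $0$, it has a root, and all its roots predict $1$.*

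*Proof.* Comparison with $g=0$ gives the bound on $\delta$. With probability at least
$$1-\varepsilon-3e^{-\varepsilon m/(3r)}-3m/r^2,$$
the query is a leaf, its three hubs are sampled, and no sampled leaf shares two hubs with it. Assume this, and let $a+x_0=b+c$ with $a,b,c$ sampled items.

Expand the equation in the basis of hubs and sum the coefficients within each of the three families. Up to exchanging $b$ and $c$, three cases remain.

1. The items $a,b$ are hubs of one family and $c$ is a leaf. Then $c$ shares two hubs with $x_0$.
2. All three items are leaves. Then each hub of $x_0$ is a hub of $b$ or of $c$, so one of them shares two hubs with $x_0$.
3. The items $a,b,c$ are hubs of types $\alpha,\beta,\gamma$.

The first two cases are excluded, and the third predicts $1+0-0=1$. ∎

A reliable rule must therefore sometimes overrule a unanimous vote. One might still hope to succeed by reweighting the roots or by chaining analogies.

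Call a rule *linear* if, for labels in $\{1,2\}$, it predicts $\sum_{t=1}^m\lambda_ty_t$ with weights that do not depend on the labels. The weights may be negative or random, and may depend on all the items and on their distribution. This class includes the analogical value, since $y_b+y_c-y_a\ge0$ for such labels. It also includes least squares, kernel regression and nearest-neighbor averages, when their parameters are chosen without the labels.

**Theorem 4.** *For infinitely many $m$ there is a distribution $\nu_{r,\varepsilon}$ with the following property. If a linear rule satisfies $\mathrm{err}_1\le C\delta$ in the minimal model for all labelings $f:\{0,1\}^{3r}\to\{1,2\}$, then*
$$C\ \ge\ \tfrac12\cdot 2^{\sqrt{(\log_2m)/10}}.$$

The proof, given in the Appendix, constructs an AP function that equals $1$ at the query and is very small on all sampled leaves.

## 4 Leave-One-Out Prediction by Tilted Fits

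This section concerns an arbitrary linear subspace $V\subseteq\mathbb R^N$ and an arbitrary vector $y\in\mathbb R^N$. We wish to predict coordinates of $y$, each from all the others, with total error comparable to the $\ell_1$ distance from $y$ to $V$.

### 4.1 Certificates and Tilts

For $t\in(-1,1)$, define the *tilted loss*
$$\rho_t(s)=|s|-ts.$$
It is nonnegative, and its average over a symmetric random $t$ is $|s|$. Fix an even probability density $\varphi$ that is positive on $(-1,1)$ and zero elsewhere. For a vector $\zeta$, write $\varphi(\zeta)=\prod_z\varphi(\zeta_z)$.

**Definition 5.** A *certificate* for coordinate $i$ is a vector $h=(h_z)_{z\ne i}$ such that $v_i=\langle h,v\rangle:=\sum_{z\neq i}h_zv_z$ for all $v\in V$. For $w\in(0,2)$ and $\zeta=(\zeta_z)_{z\ne i}$, put
$$\omega_h(w,\zeta)=w\,\varphi(1-w)\,\min\{\varphi(\zeta+wh),\varphi(\zeta-wh)\},\qquad \kappa(h)=\iint\omega_h\,d\zeta\,dw.$$
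The *tilted predictor* draws $(w,\zeta)$ with density $\omega_h/\kappa(h)$, computes
$$u=\arg\min_{v\in V}\ \sum_{z\ne i}\rho_{\zeta_z}(y_z-v_z),\tag{1}$$
and returns $\hat y_i=u_i$.

The predictor does not use $y_i$. Problem (1) is a linear program, and the Appendix shows that its solution exists and is almost surely unique. Continuity of translation in $L^1$ gives $\kappa(h)>0$.

The tilts can be sampled by rejection. Draw $w$ with density $w\varphi(1-w)$ and a vector $\xi$ with density $\varphi$. Accept $\zeta=\xi-wh$ with probability $\min\{1,\varphi(\xi-2wh)/\varphi(\xi)\}$. Each trial succeeds with probability $\kappa(h)$.

### 4.2 The Leave-One-Out Inequality

**Theorem 6.** *Let $I$ be a set of coordinates, each with a certificate $h_i$. For every $y\in\mathbb R^N$, the tilted predictors satisfy*
$$\sum_{i\in I}\kappa(h_i)\,\mathbb E|\hat y_i-y_i|\ \le\ \min_{v\in V}\|y-v\|_1.\tag{2}$$

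The proof compares all the predictors with a single fit of the whole vector $y$ under independent tilts. The expected cost of this fit is at most the right-hand side of (2). Removing coordinate $i$ from the fit amounts to shifting the other tilts along $h_i$, so the error of $\hat y_i$ can be charged to the cost of coordinate $i$ alone. A hub is therefore charged at most once, however many certificates use it. The full argument is in the Appendix.

We use two densities: the *flat* density $\varphi=\frac12$ and the *smooth* density $\varphi(t)=\cos^2(\pi t/2)$.

**Lemma 7.** *For the flat density,*
$$\kappa(h)=\frac12\int_0^2 w\prod_z(1-w|h_z|)_+\,dw.$$
*For the smooth density, $\kappa(h)\ge1-3.56\,\|h\|_2$.*

**Remark 8.** The tilts cannot be omitted. Orient the $8s^2$ edges of the toroidal grid $(\mathbb Z/2s\mathbb Z)^2$, $s\ge2$, east and north, and let $V$ be the space of circulations. Conservation at a vertex is an equation $v_a+v_d=v_b+v_c$, so every edge has a certificate given by one analogy.

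Let $y$ be a unit flow between antipodal vertices. The residuals $y-v$ are exactly the unit flows between these vertices, so the distance from $y$ to $V$ is $2s$. Every edge lies on a shortest path between them. If edge $i$ is left out of the cost, every cheapest flow therefore sends its whole unit through $i$. The untilted fit makes an error of $1$ on every edge, for a total of $8s^2$.

The dependence on $\|h\|_2$ is also nearly optimal for long certificates, such as those obtained by chaining many analogies.

**Proposition 9.** *For every $\eta>0$ there are a density $\varphi$ and a constant $c_\eta>0$ such that $\kappa(h)\ge c_\eta(1+\|h\|_2)^{-3-\eta}$ for all $h$. Conversely, suppose that, for every subspace and every choice of certificates, some leave-one-out predictors satisfy (2) for all $y$ with weights $K(\|h_i\|_2)$. Then $K(\sqrt{2s-1})\le s^{-3/2}$ for all integers $s\ge1$.*

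## 5 Analogy-based Regression

### 5.1 Repairing the Labels

The rule below forms a weighted average of the solutions proposed by the roots of the query. It applies this average to repaired labels, which are required to be consistent with analogical inference across the whole sample.

> **Algorithm 1: Analogical regression with repair**
>
> **Input:** items $x_0,\dots,x_m$, labels $y_1,\dots,y_m$, a density $\varphi$.
>
> 1. Let $I$ be the set of indices that have a root. If $0\notin I$, abstain.
> 2. For $i\in I$, let $h_i$ be the point of least Euclidean norm in the convex hull of $\{e_b+e_c-e_a:(a,b,c)\text{ is a root of }i\}$.
> 3. Let $V=\{v\in\mathbb R^{m+1}:v_i=\langle h_i,v\rangle\text{ for all }i\in I\}$.
> 4. Draw tilts for the certificate $h_0$ and compute the repaired labels $u$ by (1), with $i=0$.
> 5. Return $\hat y_0=u_0=\langle h_0,u\rangle$.

The algorithm uses the items only through the analogy relation. It tests $O(m^4)$ quadruples, solves one convex quadratic program per index in $I$, and then solves one linear program.

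### 5.2 Performance Guarantees

**Theorem 10.** *For every analogy relation, every distribution $\mu$ and every sample size $m$, Algorithm 1 satisfies the following bounds.*

1. *With the flat density, $\mathrm{err}_1\le64\,\delta$.*
2. *With the smooth density, $\mathrm{err}_k\le(1-8/\sqrt k)^{-1}\delta$ for all $k>64$.*

*Proof.* For $g\in AP$, the vector $(g(x_z))_z$ belongs to $V$. Let $\hat y_i$ be the output when index $i$ plays the role of the query. The set $I$, the certificates and $V$ do not depend on which index is the query. Conditionally on all $m+1$ labeled items, Theorem 6 gives
$$\sum_{i\in I}\kappa(h_i)\,\mathbb E|\hat y_i-y_i|\le\sum_{z=0}^m|y_z-g(x_z)|.$$
The construction commutes with permutations of the indices. Taking expectations, dividing by $m+1$ and taking the infimum over $g$, we obtain
$$\mathbb E\big[\mathbf 1_{E_1}\,\kappa(h_0)\,|\hat y_0-y_0|\big]\le\delta.\tag{3}$$

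For the flat density, fix $0<w<\frac12$. At a vector $h=e_b+e_c-e_a$, the product $\prod_z(1-w|h_z|)$ equals $(1-w)^3$, $(1-w)(1-2w)$ or $1-w$. Each is at least $(1-w)(1-2w)$. The logarithm of the product is concave on $\{\|h\|_\infty\le2\}$, so this bound also holds at $h_0$. By Lemma 7,
$$\kappa(h_0)\ge\frac12\int_0^{1/2}w(1-w)(1-2w)\,dw=\frac1{64}.$$

For the smooth density, note that $k$ disjoint roots give $k$ orthogonal vectors of squared norm at most $5$. Their average has squared norm at most $5/k$. On $E_k$ we therefore have $\kappa(h_0)\ge1-3.56\sqrt{5/k}\ge1-8/\sqrt k$. ∎

Replacing $\hat y_0$ by its mean over the tilts gives a deterministic rule with the same bounds, by Jensen's inequality. The second factor is below $4$ once $k\ge114$, and it tends to $1$ at the best possible order.

**Proposition 11.** *Suppose that $x:x::x:x$ for some item $x$. For every $k\ge1$ and every rule, there is a distribution with noisy labels such that, for $m=k$, we have $\delta>0$ and $\mathrm{err}_k\ge\big(1+\frac1{6\sqrt k}\big)\delta$.*

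### 5.3 Continuous Distributions

If the items have a density on $\mathbb R_+^n$, a finite sample almost surely contains no exact root of the query in powers $\mathbf p$. We give two ways to obtain predictions in this situation.

The first is to use approximate analogies. Our relation is arbitrary, so we only need to allow the comparison function to preserve it approximately. For $g:X\to\mathbb R$, put
$$\tau(g)=\sup_{a:b::c:d}|g(a)+g(d)-g(b)-g(c)|.$$

The *relaxed rule with parameter $k$* modifies Algorithm 1 as follows. Add a coordinate $s_i$ for each $i\in I$, with observed label $0$, and use the subspace
$$V=\{(v,s):v_i=\langle h_i,v\rangle+s_i/\sqrt k\ \text{ for all }i\in I\}.$$
Each defining equation is a certificate for $v_i$. The rule returns the tilted predictor for $v_0$.

**Theorem 12.** *For every relation, every $\mu$, every $m$ and every $g:X\to\mathbb R$, the relaxed rule satisfies*
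$$\mathrm{err}_k\le C\,\big(\mathbb E|y_0-g(x_0)|+\sqrt k\,\tau(g)\big).$$
*Here $C=84$ for $k=1$ and the flat density, and $C=(1-9/\sqrt k)^{-1}$ for $k>81$ and the smooth density.*

With a shrinking tolerance, the rule converges to the best possible risk even when the labels are far from AP.

**Corollary 13.** *On $\mathbb R^n$, let $a:b::c:d$ mean that $\|a-b\|\le\sigma$, $\|c-d\|\le\sigma$ and $\|a+d-b-c\|\le\sigma^2$. Use the smooth relaxed rule on $E_k$ and predict $0$ elsewhere. Choose $k$ and $\sigma$ so that $k\to\infty$, $\sigma\sqrt k\to0$ and $m\sigma^{2n}/k\to\infty$ as $m\to\infty$. Then, for every distribution with $\mathbb E|y_0|<\infty$,*
$$\mathbb E|\hat y_0-y_0|\ \longrightarrow\ \inf_{g\text{ measurable}}\mathbb E|y_0-g(x_0)|.$$

The second way is to keep the exact model in powers $\mathbf p$ and to use all the linear relations among the items. Let $\mathcal G$ consist of the functions $\sum_ja_jx_j^{p_j}+b$ with real coefficients, and let $V=\{(g(x_z))_z:g\in\mathcal G\}$. Let $\Pi$ be the orthogonal projection onto $V$, and let $\ell=\Pi_{00}$ be the *leverage* of the query. When $\ell<1$, the vector $h=(\Pi_{0z}/(1-\ell))_{z\ne0}$ is a certificate.

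**Corollary 14.** *For every distribution on $\mathbb R_+^n\times\mathbb R$ and every $0<\theta<1/16$, the smooth tilted predictor with this certificate satisfies*
$$\mathbb E\big[\mathbf 1_{\ell\le\theta}\,|\hat y_0-y_0|\big]\le\frac{\inf_{g\in\mathcal G}\mathbb E|y_0-g(x_0)|}{1-4\sqrt\theta},\qquad \mathbb P(\ell>\theta)\le\frac{n+1}{\theta(m+1)}.$$

*Proof.* Since $\Pi^2=\Pi$, we have $\|h\|_2^2=\ell/(1-\ell)$. Lemma 7 then gives $\kappa(h)\ge1-4\sqrt\theta$ when $\ell\le\theta$, and the first bound follows as in (3). Since $\operatorname{tr}\Pi\le n+1$, symmetry gives $\mathbb E\ell\le(n+1)/(m+1)$. Markov's inequality gives the second bound. ∎

## 6 Boolean Case Revisited

Now let the labels lie in $\{0,1\}$. Let $\delta_\oplus$ be the infimum of $\mathbb P(y_0\ne g(x_0))$ over all Boolean $g$ such that $g(d)=g(a)\oplus g(b)\oplus g(c)$ whenever $a:b::c:d$. Every affine Boolean function qualifies, both in the minimal model and in Klein's model $a\oplus b=c\oplus d$. Proposition 3 shows that majority vote fails here as well.

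Repair can be adapted as follows. Let $V$ be the set of $v\in\{0,1\}^{m+1}$ such that $v_i=v_a\oplus v_b\oplus v_c$ for every index $i$ and every root $(a,b,c)$ of $i$.

1. Choose a root of the query uniformly at random. Let $R$ be the set of indices that occur in it an odd number of times.
2. Draw $w\in(0,1)$ with density proportional to $w(1-w)^{|R|}$.
3. Draw independent costs $c_1,\dots,c_m$, uniform on $[w,2-w]$ for indices in $R$ and on $[0,2]$ for the others.
4. Find $u\in V$ minimizing $\sum_{z\ne0}c_z\mathbf 1_{u_z\ne y_z}$, and predict $u_0$.

**Theorem 15.** *For every analogy relation, every distribution with Boolean labels and every sample size, this rule satisfies $\mathrm{err}_1\le40\,\delta_\oplus$.*

Step 4 is a decoding problem, which exhaustive search solves in exponential time. There is evidence that no efficient rule can replace it.

In *noisy 3-XOR prediction*, three vectors $A,B,D\in\{0,1\}^r$ are hidden. The learner receives independent uniform triples $(i,j,l)$ together with the bits $A_i\oplus B_j\oplus D_l$, each flipped independently with probability $\eta$. It must predict the unflipped bit of a fresh triple. For constant $\eta>0$, problems of this kind are conjectured to be hard when the number of equations is well below $r^{3/2}$ (Feige 2002; Alekhnovich 2003; Applebaum, Barak, and Wigderson 2010).

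**Proposition 16.** *Suppose that a polynomial-time rule with Boolean predictions satisfies $\mathrm{err}_1\le C\delta_\oplus$ in the minimal model for all dimensions, distributions and sample sizes, with $C\ge1$. Then, for $\eta=1/(40C)$ and all large $r$, noisy 3-XOR prediction can be solved with probability at least $0.9$ in polynomial time from $\lceil r\ln r\rceil$ equations.*

*Proof.* Simulate $m=\lceil r\ln r\rceil$ examples from $\nu_{r,\eta}$. Label the hubs by $0$, and use the given equations as labeled leaves. The hubs form a basis modulo 2, so some linear function takes the values $A_i,B_j,D_l$ on $\alpha_i,\beta_j,\gamma_l$. It gives each leaf its unflipped bit, and hence $\delta_\oplus\le2\eta$.

A fresh leaf has its three hubs in the sample with probability at least $1-3r^{-\eta/3}$. The rule therefore misses its unflipped bit with probability at most $2C\eta/(1-\eta)+\eta+o(1)$, which is less than $0.1$ for large $r$. ∎

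## 7 Conclusion

For i.i.d. samples, closeness to the analogy-preserving functions is enough to bound the expected error on the analogical extension. No regularity of the sample, bound on the dimension or decomposability of the analogy is needed. Linear rules cannot achieve a constant factor in this generality, whereas repairing the labels by a tilted fit does. For real labels the factor tends to one as disjoint analogies accumulate.

Several questions remain. We do not know the best constants for a single root, and we have no reason to think that 64 and 40 are optimal. Our bounds are in expectation, and the hardness of the Boolean case is conditional. The practical performance of Algorithm 1 has yet to be tested.

## Appendix

### Proof of Theorem 4

For an integer $L\ge3$, take
$$\varepsilon=2^{-L},\qquad r=2^{2L^2+20L},\qquad m=9\cdot2^Lr.$$
Then $\log_2m\le10L^2$, so it suffices to prove that $C\ge2^{L-1}$.

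**Consequences of the guarantee.** The constant function $1$ belongs to $AP$, and so does $1$ plus any coordinate function. The rule must have zero error on all of them. Almost surely on $E_1$, we therefore have
$$\sum_t\lambda_t=1,\qquad\sum_t\lambda_tx_t=x_0.\tag{4}$$
For an item $z$, put $\Lambda_z=\sum_{t\ge1:\,x_t=z}\lambda_t$. The labeling $1+\mathbf 1_{\{z\}}$ has $\delta\le\nu_{r,\varepsilon}(z)$. On $E_1$, its error at a query $x_0\ne z$ is $|\Lambda_z|$. Hence
$$\mathbb E\big[\mathbf 1_{E_1}\mathbf 1_{x_0\ne z}\,|\Lambda_z|\big]\le C\,\nu_{r,\varepsilon}(z).\tag{5}$$

**A likely event.** Form a bipartite graph by joining each index $t\in\{0,\dots,m\}$ for which $x_t$ is a leaf to the three hubs of $x_t$. Let $G$ be the event that all of the following hold:

- the query is a leaf;
- its three hubs occur in the sample;
- for $1\le j\le L$, each index at distance $2j$ from index $0$ has exactly one neighbor at distance $2j-1$.

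The first condition fails with probability at most $1/8$. Given the first, the second fails with probability at most $3e^{-\varepsilon m/(3r)}=3e^{-3}$.

Suppose that the query is a leaf and the third condition fails at some index. Take that index and shortest paths from $0$ to two of its closer neighbors. They contain $s$ nonzero indices, where $1\le s\le2L$. These indices, the index $0$ and all their hubs form a connected graph with a cycle and with $3(s+1)$ edges. This graph has at most $3(s+1)$ vertices, and hence at most $2(s+1)$ hubs.

Reveal the three hubs of the query, and then the $3s$ hubs of these $s$ leaves in order. At least $s+1$ of the latter repeat an earlier hub. For a fixed set of indices, each such repetition has conditional probability at most $s/r$. The third condition therefore fails with probability at most
$$\sum_{s=1}^{2L}\binom ms2^{3s}\Big(\frac sr\Big)^{s+1}\le\sum_{s=1}^{2L}\frac sr\,(72e\,2^L)^s\le\frac{4L^2\,2^{2L(L+8)}}{r}=\frac{4L^2}{16^L}<0.01.$$
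Thus $\mathbb P(G)\ge2/3$. On $G$, the event $E_1$ holds, and the third condition implies that no sampled item equals $x_0$.

**A function that separates the query from the sampled leaves.** We use a vector that decays geometrically along a tree; compare Guruswami, Manohar, and Mosheiff (2022). On $G$, give the weight $\frac13(-\frac12)^j$ to each hub at distance $2j+1$ from index $0$, for $0\le j\le L$. Give all other hubs weight $0$.

Let $g$ be the linear function that equals the weight on hubs of types $\beta$ and $\gamma$, and minus the weight on hubs of type $\alpha$. Its value on a leaf is the sum of the weights of the three hubs of that leaf.

We have $g(x_0)=1$, and $|g|\le1/3$ on hubs. A sampled leaf at distance $2j$, with $1\le j\le L$, has value
$$\tfrac13\big[(-\tfrac12)^{j-1}+2(-\tfrac12)^j\big]=0.$$
Every other sampled leaf has $|g|\le2^{-L}$. By (4), almost surely on $G$,
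$$1=\sum_z\Lambda_z\,g(z)\le\frac13\sum_{z\text{ hub}}|\Lambda_z|+2^{-L}\sum_{z\text{ leaf},\,z\ne x_0}|\Lambda_z|.$$
Taking expectations and using (5) gives
$$\tfrac23\le C\big(\tfrac\varepsilon3+2^{-L}\big)=\tfrac43\,C\,2^{-L}.$$
Hence $C\ge2^{L-1}$. ∎

### Proof of Theorem 6

**The full fit.** For $\xi\in(-1,1)^N$, put
$$J_\xi(v)=\sum_z\rho_{\xi_z}(y_z-v_z),\qquad M(\xi)=\min_{v\in V}J_\xi(v).$$
The minimum is attained because $J_\xi$ is continuous and coercive. The function $M$ is concave, being a minimum of affine functions of $\xi$. For every minimizer $v$, the vector $v-y$ is a supergradient of $M$ at $\xi$. A finite concave function is differentiable almost everywhere, so for almost every $\xi$ there is a unique minimizer, namely $v(\xi)=y+\nabla M(\xi)$.

Let $\xi$ have density $\varphi$. Its coordinates have mean zero, so every fixed $v\in V$ satisfies
$$\mathbb E M(\xi)\le\mathbb EJ_\xi(v)=\|y-v\|_1.$$
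Every term of $J_\xi$ is nonnegative. It is therefore enough to prove, for each $i\in I$, that
$$\mathbb E\,\rho_{\xi_i}\big(y_i-v_i(\xi)\big)\ \ge\ \kappa(h_i)\,\mathbb E|\hat y_i-y_i|.\tag{6}$$

**The fit without coordinate $i$.** Write $h=h_i$ and $Q=(-1,1)^{N-1}$. For $\zeta\in Q$, let $J'_\zeta$ be the objective in (1). On $V$, the coordinate $v_i$ is a linear function of the others. The argument above thus shows that $J'_\zeta$ attains its minimum on $V$, at a unique point $u(\zeta)$ for almost every $\zeta\in Q$. Put
$$D(\zeta)=y_i-u_i(\zeta).$$
If $\omega_h(w,\zeta)>0$, then $\zeta$ is the midpoint of two points of $Q$, so it belongs to $Q$. The tilted predictor is therefore well defined almost surely.

**Positive residuals.** Write $\xi_{-i}$ for the coordinates of $\xi$ other than $i$, and make the volume-preserving change of variables
$$\xi_i=1-w,\qquad \xi_{-i}=\zeta+wh.$$
For $v\in V$, put $s=y_i-v_i$. Using $\langle h,v\rangle=v_i$, we find
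$$\begin{aligned}J_\xi(v)&=J'_\zeta(v)-w\langle h,y-v\rangle+|s|-(1-w)s\\&=J'_\zeta(v)+(|s|-s)+w\big(y_i-\langle h,y\rangle\big).\end{aligned}$$
The last term does not depend on $v$. The middle term is nonnegative and vanishes when $s\ge0$. If $\zeta\in Q$ and $D(\zeta)>0$, then $u(\zeta)$ minimizes both of the first two terms, so it minimizes $J_\xi$. For almost every such $(w,\zeta)$ with $\xi\in(-1,1)^N$, uniqueness gives $v(\xi)=u(\zeta)$. Consequently,
$$\mathbb E\big[(1-\xi_i)(y_i-v_i(\xi))_+\big]\ge\int_0^2\!\!\int_Q w\,\varphi(1-w)\,\varphi(\zeta+wh)\,D(\zeta)_+\,d\zeta\,dw.\tag{7}$$

**Negative residuals.** Now take $\xi_i=w-1$ and $\xi_{-i}=\zeta-wh$. The same calculation gives
$$J_\xi(v)=J'_\zeta(v)+(|s|+s)-w\big(y_i-\langle h,y\rangle\big).$$
This time $u(\zeta)$ minimizes $J_\xi$ whenever $\zeta\in Q$ and $D(\zeta)<0$. Since $\varphi$ is even,
$$\mathbb E\big[(1+\xi_i)(y_i-v_i(\xi))_-\big]\ge\int_0^2\!\!\int_Q w\,\varphi(1-w)\,\varphi(\zeta-wh)\,D(\zeta)_-\,d\zeta\,dw.\tag{8}$$

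Since $\rho_t(s)=(1-t)s_++(1+t)s_-$, the left-hand sides of (7) and (8) add up to the left-hand side of (6). Their right-hand sides add up to at least
$$\iint\omega_h(w,\zeta)\,|D(\zeta)|\,d\zeta\,dw=\kappa(h)\,\mathbb E|\hat y_i-y_i|.$$
This proves (6). ∎

### Proof of Lemma 7

Put $O(w)=\int\min\{\varphi(\zeta+wh),\varphi(\zeta-wh)\}\,d\zeta$, so that
$$\kappa(h)=\int_0^2w\,\varphi(1-w)\,O(w)\,dw.$$
For the flat density, $O(w)$ is the normalized volume of the intersection of two translated cubes. This equals $\prod_z(1-w|h_z|)_+$.

Now suppose that $\varphi$ is continuously differentiable on $\mathbb R$ and has finite Fisher information $F=\int_{-1}^1\varphi'^2/\varphi$. For $\xi$ with density $\varphi$, the variables $\varphi'(\xi_z)/\varphi(\xi_z)$ are independent, with mean $0$ and variance $F$. Hence
$$1-O(w)=\frac12\int|\varphi(\zeta+wh)-\varphi(\zeta-wh)|\,d\zeta\le w\,\mathbb E\Big|\sum_zh_z\frac{\varphi'(\xi_z)}{\varphi(\xi_z)}\Big|\le w\sqrt F\,\|h\|_2.\tag{9}$$
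For the smooth density, $F=\pi^2$ and
$$\int_0^2w\,\varphi(1-w)\,dw=1,\qquad\int_0^2w^2\varphi(1-w)\,dw=\frac43-\frac2{\pi^2}.$$
Thus $\kappa(h)\ge1-(4\pi/3-2/\pi)\|h\|_2\ge1-3.56\,\|h\|_2$. ∎

### Proof of Proposition 9

Take $\varphi(t)$ proportional to $(1-t^2)_+^{1+\eta}$. This density is continuously differentiable and has finite Fisher information $F$. By (9), $O(w)\ge\frac12$ for $w\le w_0=(1+2\sqrt F\|h\|_2)^{-1}$. Moreover, $\varphi(1-w)$ is at least a constant times $w^{1+\eta}$ for $0<w\le1$. Integrating over $(0,w_0)$ shows that $\kappa(h)$ is at least a constant times $w_0^{3+\eta}$.

For the converse, let
$$V=\{v\in\mathbb R^{s+1}:\sqrt s\,v_1+v_2+\dots+v_{s+1}=0\},\qquad I=\{2,\dots,s+1\}.$$
Each $i\in I$ has a certificate of norm $\sqrt{2s-1}$. We may assume that $K(\sqrt{2s-1})>0$, in which case the predictors are almost surely exact on $V$.

Take $y=e_1$. Outside coordinate $i$, it agrees with $e_1-\sqrt s\,e_i\in V$, so $\hat y_i=-\sqrt s$ almost surely. The distance from $y$ to $V$ is at most $1$. Inequality (2) then gives $s^{3/2}K(\sqrt{2s-1})\le1$. ∎

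### Proof of Proposition 11

Let all items equal $x$. The roots $(t,t,t)$ show that $E_k$ always holds. Put $b=1/(6\sqrt k)$, and consider the two distributions with Bernoulli labels of means $\frac12\pm b$. Constants belong to $AP$, and both distributions have $\delta=\frac12-b$.

The Kullback–Leibler divergence between the two label laws is
$$2b\ln\frac{1+2b}{1-2b}\le\frac{8b^2}{1-2b}\le\frac1{3k}.$$
By Pinsker's inequality, the laws of the two samples are at total variation distance at most $\sqrt{1/6}<\frac12$.

Clipping the prediction to $[0,1]$ cannot increase its error. After clipping, the two errors are $\frac12\pm b(1-2\mathbb E_\pm\hat y_0)$. Their average is
$$\tfrac12-b\,(\mathbb E_+\hat y_0-\mathbb E_-\hat y_0)\ge\tfrac12-\tfrac b2\ge(1+b)\big(\tfrac12-b\big).$$
One of the two distributions therefore has the required property. ∎

### Proof of Theorem 12

Put $v_z=g(x_z)$ and $s_i=\sqrt k\,(v_i-\langle h_i,v\rangle)$. Then $(v,s)\in V$. Since $h_i$ is a convex combination of root vectors, $|s_i|\le\sqrt k\,\tau(g)$. The $\ell_1$ distance from $(y,0)$ to $V$ is therefore at most
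$$\sum_z|y_z-g(x_z)|+(m+1)\sqrt k\,\tau(g).$$
Apply Theorem 6 to the coordinates $v_i$, $i\in I$, and use symmetry as in (3). It remains to bound $\kappa$ for the certificate of the query, which is $h_0$ with one extra entry $1/\sqrt k$.

For $k=1$ and the flat density, the extra entry contributes a factor $1-w$, so
$$\kappa\ge\frac12\int_0^{1/2}w(1-w)^2(1-2w)\,dw=\frac{23}{1920}>\frac1{84}.$$
For the smooth density, the certificate has squared norm at most $6/k$ on $E_k$. Hence $\kappa\ge1-3.56\sqrt{6/k}\ge1-9/\sqrt k$. ∎

### Proof of Corollary 13

We may assume that $\sigma\le1$. Partition $\mathbb R^n$ into cubes of diameter $\sigma^2$. If $x_t$ lies in the cube of the query, then $(t,t,t)$ is a root. So if $E_k$ fails, this cube contains at most $k$ of the $m+1$ items.

A fixed ball $B$ meets $O(\sigma^{-2n})$ cubes. At most $O(k\sigma^{-2n})$ items lie in those of them that contain at most $k$ items. By symmetry,
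$$\mathbb P(x_0\in B\text{ and }E_k\text{ fails})=O(k\sigma^{-2n}/m)\to0.$$
Letting $B$ grow gives $\mathbb P(E_k)\to1$. Since $y_0$ is integrable, the expected error outside $E_k$ tends to $0$.

If $g$ is bounded and $L$-Lipschitz, then $\tau(g)\le2L\sigma$. Theorem 12 gives
$$\limsup_{m\to\infty}\mathbb E|\hat y_0-y_0|\le\mathbb E|y_0-g(x_0)|.$$
Bounded Lipschitz functions are dense in $L^1$ of the law of $x_0$, which proves the upper bound. The lower bound holds because $\hat y_0$ and $y_0$ are conditionally independent given $x_0$. ∎

### Proof of Theorem 15

Fix all $m+1$ labeled items. Draw independent costs $c_0,\dots,c_m$, uniform on $[0,2]$, and let $v^*\in V$ minimize $\sum_zc_z\mathbf 1_{v_z\ne y_z}$. The minimizer is almost surely unique. Since each cost has mean $1$,
$$\sum_z\mathbb E\big[c_z\mathbf 1_{v^*_z\ne y_z}\big]\le\min_{v\in V}\#\{z:v_z\ne y_z\}.\tag{10}$$

Fix an index $i$ that has a root, the set $R$ associated with one of its roots, and $w\in(0,1)$. Every $v\in V$ satisfies $v_i=\bigoplus_{z\in R}v_z$. In particular, distinct elements of $V$ differ outside coordinate $i$, so the fit that omits $i$ has a unique minimizer for almost all costs.

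Let $Q_w\subseteq[0,2]^m$ be the set of cost vectors $(c_z)_{z\ne i}$ with $c_z\in[w,2-w]$ for $z\in R$. Its relative volume is $(1-w)^{|R|}$. For $u\in V$ with $u_i\ne y_i$, let $B_u\subseteq Q_w$ be the set on which $u$ is the unique minimizer of the cost that omits $i$.

Translate $B_u$ as follows. For each $z\in R$, increase $c_z$ by $w$ if $u_z=y_z$, and decrease it by $w$ otherwise. The translated set stays in $[0,2]^m$. The cost of any $v$, relative to that of $u$, increases by
$$w\cdot\#\{z\in R:v_z\ne u_z\}.$$
This is nonnegative, and it is at least $w$ if $v_i\ne u_i$. On the translated set, $u$ is therefore the unique minimizer of the *full* cost when $c_i=w$. In particular, the translates of different sets $B_u$ are disjoint.

Translations preserve volume. Writing $\hat y_i$ for the prediction with $i$ as the query, we obtain
$$\mathbb P(v_i^*\ne y_i\mid c_i=w)\ge(1-w)^{|R|}\,\mathbb P(\hat y_i\ne y_i\mid R,w).$$
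Multiply by $w/2$ and integrate over $(0,1)$. The rule draws $w$ with density proportional to $w(1-w)^{|R|}$, and $|R|\le3$, so
$$\mathbb E\big[c_i\mathbf 1_{v_i^*\ne y_i}\big]\ge\Big(\frac12\int_0^1w(1-w)^{|R|}\,dw\Big)\,\mathbb P(\hat y_i\ne y_i\mid R)\ge\frac1{40}\,\mathbb P(\hat y_i\ne y_i\mid R).$$

Average over the choice of root, sum over the indices that have a root, and apply (10). For each $g$ in the definition of $\delta_\oplus$, the vector $(g(x_z))_z$ belongs to $V$. Taking expectations over the labeled items and using symmetry gives $\mathrm{err}_1\le40\,\delta_\oplus$. ∎
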